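# Forecasting Time-Varying Coverage Functions Beyond the Observation Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Liang, Balcan and Song showed that, under regularity assumptions, a time-varying coverage function can be learned on an observation window $[0,T]$ from polynomially many anonymous counting processes. We determine how far past $T$ such a guarantee can reach for influence in a continuous-time independent cascade. We first prove that on any graph with exponential delays, influence that travels at most $d$ hops is exactly a mixture of Weibull curves of shape $d$. We then study forecasting at time $rT$ from $m$ observations of a fixed source set. In their Poisson observation model, the minimax normalized squared error on $n$ nodes is $(mn)^{-\frac2\pi\arcsin(r^{-d})}$ up to logarithmic factors, once $n$ exceeds a fixed polynomial in $(2r)^d$ and $\log m$. For anonymous counts of actual cascades, with $r\ge2$ and unrestricted network size, a small error $\epsilon$ takes $\epsilon^{-\Theta(r^d)}$ samples, which is doubly exponential in the depth. Finally, on some networks of depth $O(\log n)$, forecasting to time $2T$ takes $\exp(n^{\Omega(1)})$ anonymous cascades, while polynomially many suffice if the data record who infected whom.

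## 1 Introduction

A time-varying coverage function $f(\mathcal S,t)$ measures how much of a domain a set $\mathcal S$ has covered by time $t$. The leading example is influence in a social network, where $f(\mathcal S,t)$ is the expected number of users reached from the sources $\mathcal S$. Du, Liang, Balcan and Song [1] introduced these functions and gave an algorithm that learns them from event times alone. This sets their work apart from influence learning methods that see which users were reached (*e.g.*, [2, 3]).

However, their guarantee stops at the end of the observation window $[0,T]$, and a platform often needs to know how large a campaign will become later. The issue appears in [1, Section 7.2], where a regression baseline is faulted for being unreliable beyond $T$, but no bound is proved there for any method. For general coverage functions none is possible, since mass may arrive just after $T$. The diffusions simulated in [1] with exponential and Weibull delays are more rigid. We ask how many anonymous observations are needed to forecast such a diffusion.

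We show that the answer is governed by the *depth* $d$, which for exponential delays is the number of hops that influence may travel. The key is a representation theorem: however the paths of the network overlap, the expected number of unreached nodes is a completely monotone function of $t^d$. This yields an explicit linear rule that turns normalized squared error $\epsilon$ inside the window into error $\epsilon^\theta$ at time $rT$, where $\theta=\frac2\pi\arcsin(r^{-d})$. Our main result is that this exponent cannot be improved, even on acyclic networks with exponential delays. We prove the exact exponent in the observation model of [1], for sufficiently large networks. For actual cascades and $r\ge2$ we prove it up to a constant factor, and we exhibit an exponential gap between anonymous data and data that record each transmission.

The closest earlier result is due to Brown and Grabovsky [4], who found the exponent $\frac2\pi\arcsin(1/x)$ for deterministic extrapolation of a completely monotone function from $[0,1]$ to $x$. That exponent, and the use of the variable $\arccos(1/x)$, are theirs. One-hop influence is visibly a sum of exponentials, so their analysis is relevant to $d=1$. We show that every depth reduces to this case, and that the worst case is realized by unweighted networks under sampling noise. Orlitsky, Suresh and Wu [5] proved a logarithmic prediction horizon for unseen species, and Polyanskiy and Wu [6] obtained sharp exponents for that problem by combining two-point bounds with complex analysis, a strategy we also follow. For diffusions, Baek et al. [7] proved polynomial lower bounds for unbiased estimation in the parametric Bass and SIR models. None of these works treats multi-hop networks.

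## 2 Time-Varying Coverage Function of a Diffusion

We define the diffusions under study and then derive their representation.

**Definition.** Consider a directed graph on a set $\mathcal V$ of $n$ nodes. Each edge $e$ has an independent Weibull delay $\xi_e$, with
$$\Pr[\xi_e>t]=\exp(-\lambda_e t^{\kappa_e}),\qquad \lambda_e,\kappa_e>0 .$$
Exponential delays have $\kappa_e=1$. For a set $A$ of edges write $\xi(A)=\sum_{e\in A}\xi_e$, and similarly for other vectors. The *depth* of a path $A$ is $\kappa(A)$.

In a *depth-$d$ diffusion*, node $v$ is infected at time $X_v$, the minimum of $\xi(A)$ over simple paths from $\mathcal S$ to $v$ of depth at most $d$. Thus $X_v=0$ for $v\in\mathcal S$, and $X_v=\infty$ if there is no such path. The influence is
$$f(\mathcal S,t)=\sum_{v\in\mathcal V}\Pr[X_v\le t].$$
This is a time-varying coverage function in the sense of [1]. Its domain consists of pairs of a node and a delay vector, and its normalization constant is $n$.

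We call the diffusion *plain* if $d$ is an integer, all delays are exponential, and no simple path has more than $d$ edges. The depth cap is then inactive, and we have the usual continuous-time independent cascade [8]. All our lower bounds use plain acyclic networks.

**Representation.** A smooth function $F$ on $(0,\infty)$ is *completely monotone* if $(-1)^jF^{(j)}\ge0$ for all $j\ge0$. By Bernstein's theorem, this holds exactly when $F$ is the Laplace transform of a positive measure on $[0,\infty)$. The class is closed under products and finite-valued mixtures. It contains $x^{-a}$ for $a\ge0$, and $\exp(-cx^a)$ for $c\ge0$ and $0<a\le1$ (see [9]).

**Lemma 1.** *Let $(\xi_e)_{e\in E}$ be finitely many independent Weibull delays. Let $A_1,\dots,A_J\subseteq E$ be nonempty sets with $\kappa(A_j)\le d$, let $c_j>0$, and put*
$$P(t)=\Pr[\xi(A_j)>c_jt\text{ for all }j].$$
*Then $x\mapsto P(x^{1/d})$ is completely monotone.*

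*Proof.* We use induction on $|E|$. If $J=0$, which includes the case $E=\emptyset$, then $P=1$. Otherwise we may assume that the $A_j$ are distinct, by keeping the strongest constraint on each set. The minimum $X=\min_j\xi(A_j)/c_j$ is then almost surely attained at a unique index.

Fix $j$ and write $(\xi_e)_{e\in A_j}=tu$, where $u$ is a positive vector with $u(A_j)=c_j$. In these coordinates the law of $(\xi_e)_{e\in A_j}$ is
$$t^{\kappa(A_j)-1}\exp\Big(-\sum_{e\in A_j}\lambda_eu_e^{\kappa_e}t^{\kappa_e}\Big)\,dt\,\sigma_j(du).$$
Here $\sigma_j$ is a finite measure on the simplex, with density proportional to $\prod_e u_e^{\kappa_e-1}$, and it does not depend on $t$.

Given $(t,u)$, the index $j$ is the unique minimizer exactly when
$$\xi(A_i\setminus A_j)>\big(c_i-u(A_i\cap A_j)\big)\,t\qquad\text{for all }i\ne j.$$
Let $P_{j,u}(t)$ be the probability of this event. A constraint with $A_i\setminus A_j=\emptyset$ holds for all $t>0$ or for none. Any other constraint with a nonpositive right side holds almost surely. Hence $P_{j,u}$ either vanishes identically or has the form in the lemma, with the smaller index set $E\setminus A_j$. By induction, $P_{j,u}(x^{1/d})$ is completely monotone.

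Substituting $x=t^d$, the density of $X^d$ is
$$\frac1d\sum_j x^{\kappa(A_j)/d-1}\int\exp\Big(-\sum_{e\in A_j}\lambda_eu_e^{\kappa_e}x^{\kappa_e/d}\Big)P_{j,u}(x^{1/d})\,\sigma_j(du).$$
Since $\kappa_e\le\kappa(A_j)\le d$, every factor is completely monotone. So the density is completely monotone, and so is its tail integral $P(x^{1/d})$. $\square$

**Theorem 2.** *For every depth-$d$ diffusion and every source set $\mathcal S$, there is a positive measure $\nu_{\mathcal S}$ on $[0,\infty)$ of mass $n-|\mathcal S|$ such that*
$$f(\mathcal S,t)=n-\int e^{-\lambda t^d}\,\nu_{\mathcal S}(d\lambda),\qquad t\ge0. \tag{1}$$

*Proof.* For $v\notin\mathcal S$, apply Lemma 1 to the admissible paths from $\mathcal S$ to $v$, with all $c_j=1$. Bernstein's theorem represents $\Pr[X_v>x^{1/d}]$ by a measure of mass $\Pr[X_v>0]=1$. Sum these measures over $v$. $\square$

## 3 Model for Observations

The learner knows $n$ and $d$, receives $m$ independent observations on $[0,T]$, and must predict $f(\mathcal S,rT)$ for a given $r>1$. Throughout,
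$$R=r^d,\qquad \theta=\frac2\pi\arcsin\frac1R,\qquad\text{so that}\qquad \frac{2}{\pi R}\le\theta\le\frac1R. \tag{2}$$
The letters $c$ and $C$ denote positive absolute constants whose values may change. They never depend on $d,r,m$ or $n$.

**Counting processes.** We consider three kinds of data.

- *Poisson counts.* The process $N_i(t)-|\mathcal S|$ is Poisson with cumulative intensity $f(\mathcal S,t)-|\mathcal S|$. This is the model of [1], since a simple counting process with a continuous deterministic compensator is Poisson (Watanabe's theorem).
- *Anonymous cascades.* Fresh delays are drawn, and the learner sees $N_i(t)=|\{v:X_v\le t\}|$. The experiments in [1] use data of this kind.
- *Attributed cascades.* The learner also sees the node infected at each event and the edge that infected it.

**Risk.** The risk of a forecast $\hat f$ is $\mathbb E(\hat f-f(\mathcal S,rT))^2/n^2$. Unless stated otherwise, all observations use the very source set whose influence is to be predicted. Let $\mathcal R_{\rm P}(m,n)$ be the minimax risk from Poisson counts over depth-$d$ diffusions on $n$ nodes. Let $\mathcal R_{\rm C}(m)$ be the minimax risk from anonymous cascades over depth-$d$ diffusions of all sizes.

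## 4 Parametrization

We parametrize time by $t=T(\cos z)^{-1/d}$. The window corresponds to the imaginary axis, through $t_y=T(\cosh y)^{-1/d}$. The forecast time corresponds to $z_0=\arccos(1/R)=\pi(1-\theta)/2$.

In the strip $0<\operatorname{Re}z<\pi/2$, the harmonic measure seen from $z_0$ has mass $1-\theta$ on the right boundary. On the imaginary axis it has density
$$p(y)=\frac{\sin 2z_0}{\pi(\cosh 2y-\cos 2z_0)},\qquad \int_{\mathbb R}p(y)\,dy=\theta .$$

**Lemma 3.** *For every depth-$d$ diffusion and every $\omega\ge0$,*
$$\Big|\,n-f(\mathcal S,rT)-e^{\omega z_0}\int_{\mathbb R}\big(n-f(\mathcal S,t_y)\big)\cos(\omega y)\,p(y)\,dy\,\Big|\le(1-\theta)\,n\,e^{-\pi\omega\theta/2}.$$

*Proof.* If $|\operatorname{Re}z|<\pi/2$, then $\operatorname{Re}(1/\cos z)>0$. So $\Phi(z)=\int\exp(-\lambda T^d/\cos z)\,\nu_{\mathcal S}(d\lambda)$ is analytic there and bounded by $n$. The bounded analytic function $\Phi(z)e^{-\omega(z-z_0)}$ on the strip is the Poisson integral of its boundary values. Evaluate this integral at $z_0$ and take real parts. By (1), the imaginary axis gives the displayed integral. The right boundary contributes at most $(1-\theta)ne^{-\omega(\pi/2-z_0)}$. $\square$

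## 5 Forecasting Algorithm

Lemma 3 lets us extend any estimate made inside the window, in the manner of Carleman's formula for analytic continuation.

---

**Algorithm 1** Window extension

INPUT: an estimate $g(\mathcal S,t)$ for $t\le T$, and an accuracy $0<\epsilon\le1$;

Set $\omega=\frac1\pi\log\frac1\epsilon$;

OUTPUT: $\hat f(\mathcal S)=n-e^{\omega z_0}\int_{\mathbb R}\big(n-g(\mathcal S,t_y)\big)\cos(\omega y)\,p(y)\,dy$.

---

**Lemma 4.** *Let $f$ be the influence of a depth-$d$ diffusion. Suppose that $\mathbb E(g(\mathcal S,t)-f(\mathcal S,t))^2\le\epsilon n^2$ for all $t\le T$, where the expectation may include a random choice of $\mathcal S$. Then*
$$\mathbb E\big(\hat f(\mathcal S)-f(\mathcal S,rT)\big)^2\le\epsilon^\theta n^2.$$

*Proof.* By Lemma 3 and Minkowski's inequality, the root mean squared error is at most
$$\theta e^{\omega z_0}\sqrt\epsilon\,n+(1-\theta)e^{-\pi\omega\theta/2}n=\epsilon^{\theta/2}n.\qquad\square$$

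The hypothesis has the form of the guarantee in [1, Theorem 4], after normalization. For depth-$d$ diffusions, any such guarantee therefore extends to all later times, with $\epsilon$ replaced by $\epsilon^\theta$.

## 6 Sample Complexity

We now show that the loss in Lemma 4 is unavoidable. We outline the construction here and give the proofs in the appendix.

The first $d-1$ layers of our networks form a *clock*. It exposes each node of the last layer to a cumulative infection pressure close to $(t/T)^d$. The last layer then behaves like a one-hop network that is observed until time $1$ and must be predicted at time $R$. We choose two lists of last-layer rates whose influence curves nearly agree up to time $1$ and separate at time $R$. An exact rounding step realizes the lists with few nodes, each of weight one.

**Theorem 5.** *Let $M=mn$. For all $d>0$ and $r>1$, we have $\mathcal R_{\rm P}(m,n)\le M^{-\theta}$. If $d$ is an integer and $n\ge(2^dR\log 3m)^C$, then*
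$$\mathcal R_{\rm P}(m,n)\ \ge\ \frac{c\,M^{-\theta}}{(1+\theta\log M)^{C}}.$$
*The lower bound holds even if the network is known to be one of two plain acyclic networks.*

The sample mean has normalized squared error at most $1/M$ inside the window, so no rule can improve the exponent in Lemma 4. The assumptions of [1] do not help. With the single source as ground set, both networks have smooth positive intensities on $[0,T]$, and their change-point distributions are within a factor of two of each other. Thus (A1) and (A2) of [1] hold.

Actual cascades could carry more information, because their fluctuations also depend on the network. The next theorem shows that, for $r\ge2$, the worst-case exponent is still of order $1/R$.

**Theorem 6.** *For every integer $d\ge1$ and every $r\ge2$,*
$$c\,m^{-C/R}\ \le\ \mathcal R_{\rm C}(m)\ \le\ m^{-\theta}.$$
*The lower bound holds on plain acyclic networks with at most $(Rm)^C$ nodes. Consequently, for $\epsilon$ below an absolute constant, the number of anonymous cascades needed for risk $\epsilon$ is $\epsilon^{-\Theta(r^d)}$.*

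For a fixed depth and a fixed small error, the farthest time that can be forecast is therefore $T\cdot\Theta\big((\log m)^{1/d}\big)$ as $m\to\infty$. Our last theorem uses networks whose size does not grow with $m$, and compares anonymous with attributed data.

**Theorem 7.** *Let $d\ge1$ be an integer and let $r\ge2$.*

*(i) If $R\ge C$, there are two plain acyclic networks on $n\le R^C$ nodes such that every forecast from $m\le e^{c\sqrt R}$ anonymous cascades has risk at least $c$ on one of them.*

*(ii) For every plain network and $0<\epsilon\le1$, risk $\epsilon$ is achieved from $O(n^{10}R^4/\epsilon^5)$ attributed cascades, without knowledge of the edges. This also holds when the training and test source sets are drawn independently from an arbitrary common distribution.*

Take $r=2$ and let $d$ grow. The networks constructed for (i) have $n=2^{\Theta(d)}$ nodes. Doubling the window then takes $\exp(n^{\Omega(1)})$ anonymous cascades, but only polynomially many attributed ones.

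## 7 Conclusions

Depth-$d$ influence is a mixture of Weibull curves of shape $d$, and this fixes the exponent with which learning guarantees extend beyond the observation window. For $r\ge2$, the worst-case cost of forecasting from anonymous data is doubly exponential in $d$. Two questions remain open. For actual cascades we have determined the exponent only up to a constant factor. We also have not settled the intermediate model in which infected nodes are identified but transmitting edges are hidden.

# A Approximation Error

This section constructs the rate lists and the clock. We write $\|\nu\|$ for the total variation norm of a measure. For two multisets $\Lambda_+,\Lambda_-\subset[0,\infty)$ of common size $b$, put
$$\Delta(x)=\frac1b\Big(\sum_{\lambda\in\Lambda_+}e^{-\lambda x}-\sum_{\lambda\in\Lambda_-}e^{-\lambda x}\Big).$$

## A.1 Rounding to Unit Weights

The following lemma is an equal-weight (Chebyshev-type) quadrature for signed measures.

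**Lemma 8.** *Let $K\ge1$ be an integer, and let $\nu$ be a signed measure on $[0,B]$ with total mass zero and $\|\nu\|\le2$. There are multisets $\Lambda_\pm\subset[0,B]$ of common size $b\in[K^3,10K^3]$ such that, for every polynomial $Q$ of degree at most $K$,*
$$\sum_{\Lambda_+}Q-\sum_{\Lambda_-}Q=K^3\int Q\,d\nu. \tag{3}$$
*Moreover, for complex $x$ with $|x|B\le K/6$,*
$$\Big|\Delta(x)-\frac{K^3}{b}\int e^{-\lambda x}\,\nu(d\lambda)\Big|\le4\cdot2^{-K}. \tag{4}$$

*Proof.* To prove (3), rescale the interval to $[-1,1]$ and test with the Chebyshev polynomials $T_j$. Write $\nu$ as a difference of two probability measures. Start with $K^3$ evenly spaced quantiles of each, so that each distribution function is matched within $K^{-3}$. Since $T_j$ has total variation $2j$, the initial error in (3) for $T_j$ is at most $4j$.

For $a=\cos\varphi$, define the block
$$\mathcal B_j(a)=\Big\{\cos\frac{\varphi+2\pi i}{j}:0\le i<j\Big\}.$$
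The sum of $T_l$ over this block is zero if $j\nmid l$. It equals $ja$ if $l=j$, and its modulus is always at most $j$.

Process $j=1,\dots,K$ in order, and let $e_j$ be the error for $T_j$ when its turn comes. If $e_j\neq0$, set $q_j=\lceil|e_j|/(2j)\rceil$ and $a=-e_j/(2jq_j)$. Add $q_j$ copies of $\mathcal B_j(a)$ to $\Lambda_+$ and $q_j$ copies of $\mathcal B_j(-a)$ to $\Lambda_-$. If $e_j=0$, set $q_j=0$.

This step cancels $e_j$ and preserves all lower degrees. It affects only multiples of $j$, each by at most $s_j:=2jq_j\le|e_j|+2j$. Hence
$$s_j\le6j+\sum_{i\mid j,\ i<j}s_i .$$
Since $\sum_{i\mid j,\,i<j}i^2\le(\pi^2/6-1)j^2\le\frac23j^2$, induction gives $s_j\le18j^2$. Each multiset therefore gains $\sum_js_j/2\le9K^3$ points.

For (4), apply (3) to the degree-$K$ Taylor polynomial of $\lambda\mapsto e^{-\lambda x}$. Its remainder on $[0,B]$ is at most $\sum_{l>K}(K/6)^l/l!\le2^{-K}$. $\square$

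## A.2 Two Lists of Rates

From now on, $k$ is a real parameter larger than a suitable absolute constant, and
$$\eta=k^{-3},\qquad h=1+\eta,\qquad \delta=k^{19}e^{-\pi k/2}.$$

**Lemma 9.** *There are multisets $\Lambda_\pm\subset[0,k^5]$ of common size $b\le k^{22}$ such that:*

*(i) $|\Delta|$, $|\Delta'|$ and $|\Delta''|$ are at most $\delta$ on $[0,h]$;*

*(ii) for $1\le\rho\le k$ and real $x$ with $|x-\rho|\le\eta$,*
$$\Delta(x)\ge10^{-4}(\rho/k)^2e^{-k\arcsin(1/\rho)}.$$

*Proof.* **An extremal function.** Define
$$G(w)=\frac{\cosh(k\arccos w)}{\cosh(\pi k/2)},\qquad D(y)=\Big(\frac{y}{y+k}\Big)^2G(1/y).$$
Because $\cosh$ is even, $G$ is analytic on $\mathbb C\setminus(-\infty,-1]$. Write $w=\cos(\alpha+i\alpha')$ with $0\le\alpha<\pi$. Then
$$|G(w)|\le\frac{\cosh k\alpha}{\cosh(\pi k/2)},\qquad \operatorname{Re}w=\cos\alpha\cosh\alpha',\qquad |w+1|-|w-1|=2\cos\alpha .$$
If $\operatorname{Re}w>-1/k$, then $\cos\alpha>-1/k$, so $\alpha\le\frac\pi2+\frac{\pi}{2k}$. If $w$ is within $k^{-2}$ of $[1,\infty)$, the last identity gives $1-\cos\alpha\le k^{-2}$, so $k\alpha\le\pi/\sqrt2$. Therefore
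$$|G(w)|\le5\quad\text{if }\operatorname{Re}w>-1/k, \tag{5}$$
$$|G(w)|\le10e^{-\pi k/2}\quad\text{if }\operatorname{dist}(w,[1,\infty))\le k^{-2}. \tag{6}$$

**Its representing measure.** In the variable $\zeta=k/(y+k)$,
$$D=(1-\zeta)^2G(w),\qquad w=\frac{\zeta}{k(1-\zeta)}.$$
For $|\zeta|<1$ we have $\operatorname{Re}w>-1/(2k)$, so (5) and Cauchy's estimate give $|G'(w)|\le10k$. Thus
$$\Big|\frac{dD}{d\zeta}\Big|=\big|-2(1-\zeta)G(w)+G'(w)/k\big|\le30.$$
Write $D=\sum_{j\ge0}D_j\zeta^j$. The coefficients are real, $D_0=G(0)=1$, and Parseval's identity gives $\sum_j j^2D_j^2\le900$. By Cauchy–Schwarz, $\sum_j|D_j|\le40$.

Each $\zeta^j$ is the Laplace transform of a probability measure: the Gamma law of shape $j$ and rate $k$, or the unit mass at zero if $j=0$. Hence $D(y)=\int e^{-\lambda y}\mu(d\lambda)$ for $\operatorname{Re}y>0$, where $\|\mu\|\le40$.

**Truncation and rounding.** Restrict $\frac1{40}e^{-\eta\lambda}\mu(d\lambda)$ to $[0,k^5]$, and add an atom at zero to make the total mass zero. Apply Lemma 8 to the result with $K=\lceil k^7\rceil$. For $|x|\le2k$ and $\operatorname{Re}x\ge-\eta/2$, the discarded tail is $O(e^{-\eta k^5/2})$. So (4) gives
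$$\Delta(x)=a\,[D(x+\eta)-D(\eta)]+O(e^{-k^2/2}),\qquad a=\frac{K^3}{40b}\in\Big[\frac1{400},\frac1{40}\Big]. \tag{7}$$

For (i), let a complex $x$ be within $k^{-9}$ of a point $x_0\in[0,h]$. Then $1/(x+\eta)$ is within $2\eta$ of $1/(x_0+\eta)$, which is at least $1-2\eta$. Also $|y/(y+k)|\le1$ at $y=x+\eta$. By (6) and (7), $|\Delta(x)|\le e^{-\pi k/2}$. Cauchy's estimate on discs of radius $k^{-9}$ proves (i).

For (ii), note that $D$ is increasing on $[1,\infty)$. Thus
$$D(x+\eta)\ge D(\rho)\ge\tfrac18(\rho/k)^2e^{-k\arcsin(1/\rho)}\ge\tfrac18k^{-2}e^{-\pi k/2}.$$
Both $|D(\eta)|\le10k^{-8}e^{-\pi k/2}$ and the error term in (7) are negligible against this. $\square$

## A.3 The Clock

Choose the unit of time so that $rT=1$. Then $RT^d=1$.

**Lemma 10.** *Let $d\ge1$ be an integer and let $R\le k$. There is a plain acyclic network with a source $s$ and at most $(2^dk)^{20}$ nodes, together with a nondecreasing Lipschitz function $H$ determined by its delays, such that $H(0)=0$ and the following hold.*

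*(i) Any number of sinks with arbitrary parameters $\lambda\ge0$ can be attached, keeping the network plain and acyclic. Given the original delays, the sinks are independent, and a sink with parameter $\lambda$ is uninfected at time $t$ with probability $e^{-\lambda H(t)}$.*

*(ii) With probability at least $1-e^{-k^2}$, we have $|H(t)-Rt^d|\le\eta$ for all $t\in[0,1]$.*

*Proof.* Put $\beta=\eta/(2^dR)$ and $n_0=\lceil2\beta^{-4}(k^2+\log2d)\rceil$. Take $d-1$ layers of $n_0$ nodes each. The number of nodes, including $s$, is at most $dn_0\le(2^dk)^{20}$. Join $s$ to each node of layer $1$ at rate $\beta$. For $i\ge2$, join each node of layer $i-1$ to each node of layer $i$ at rate $i/n_0$.

Let $Y_i(t)$ be the infected fraction of layer $i$, with the convention $Y_0\equiv\beta$. Define
$$I_i(t)=i\int_0^tY_{i-1}(u)\,du,\qquad H=\frac R\beta\,I_d .$$
Join a sink with parameter $\lambda>0$ to every node of layer $d-1$ by an incoming edge of rate $\lambda Rd/(\beta n_0)$. If $d=1$, use a single edge from $s$ of rate $\lambda R$. A sink with parameter zero is isolated. This gives (i).

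Given the earlier layers, the infection times in layer $i$ are i.i.d. with distribution function $1-e^{-I_i}$. By the Dvoretzky–Kiefer–Wolfowitz inequality [10],
$$\Pr\big[\,\|Y_i-(1-e^{-I_i})\|_\infty>\beta^2/2\,\big]\le2e^{-n_0\beta^4/2}\le e^{-k^2}/d.$$
Suppose that none of these events occurs. For $t\le1$ we then have
$$|Y_i(t)-\beta t^i|\le\beta^2+|I_i(t)-\beta t^i|.$$
Induction on $i$ gives $|I_i(t)-\beta t^i|\le\beta^2((1+t)^i-1)$. At $i=d$, this yields $|H(t)-Rt^d|\le R\beta2^d=\eta$. $\square$

# B Sample Complexity

**Setup.** Take $k\ge R$, multisets $\Lambda_\pm$ of common size $b$, and an integer
$$n\ge10\max\{b,(2^dk)^{20}\}. \tag{8}$$
Put $q=\lfloor n/(5b)\rfloor$, so that $n/10\le qb\le n/5$. The network $\mathcal G_\pm$ consists of the clock and enough sinks to make $n$ nodes. The sink parameters comprise $2q$ copies of $\Lambda_\pm$ and $q$ copies of $\Lambda_\mp$. The remaining sinks, at least $3n/10$ of them, have parameter $1$; we call them the *background*. The source set is $\{s\}$.

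The multiplicity of each sink parameter differs between the two networks by a factor of at most two. This justifies the remark on (A2) after Theorem 5. The intensities are smooth because the process is a finite Markov chain, and positive because $s$ has outgoing edges.

**Lemma 11.** *Suppose that $\Delta\ge\Gamma\ge4e^{-k^2}$ on $[R-\eta,R+\eta]$. Let $\mathrm{TV}$ be the total variation distance between the laws of the data under $\mathcal G_+$ and $\mathcal G_-$. Then every forecast has risk at least $(1-\mathrm{TV})\Gamma^2/1600$ on one of the two networks.*

*Proof.* The influences at time $1$ differ by $qb\,\mathbb E\Delta(H(1))$. Since $|\Delta|\le1$ on $[0,\infty)$, Lemma 10 bounds this from below by $\frac n{10}(\Gamma-2e^{-k^2})\ge n\Gamma/20$. For any value of the forecast, the average of its two normalized squared errors is thus at least $(\Gamma/40)^2$. Integrate this against the common part of the two laws, which has mass $1-\mathrm{TV}$. $\square$

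**Analysis roadmap.** The upper bounds in Theorems 5 and 6 follow from Lemma 4 applied to $g=\frac1m\sum_iN_i$. This estimate is unbiased, with variance at most $n/m$ for Poisson counts and at most $n^2/m$ for cascades. Sections B.1–B.3 prove the three lower bounds by bounding $\mathrm{TV}$. Section B.4 treats attributed cascades.

## B.1 Poisson Counts: Proof of Theorem 5

Use the lists of Lemma 9 with
$$k=\tfrac1\pi\log M+C_1(R+\log\log M),$$
where $C_1$ is a large absolute constant. Then $k\le3C_1R\log M$, and so
$$2^dk\le3C_1(2^dR\log3m)(1+\log n).$$
The hypothesis on $n$ therefore implies (8), once its exponent $C$ is large enough.

Let $\psi_\pm(x)=\sum\lambda e^{-\lambda x}$, summed over all sinks of $\mathcal G_\pm$. The intensity of $\mathcal G_\pm$ is
$$a_\pm(t)=a_0(t)+\mathbb E\big[\psi_\pm(H(t))H'(t)\big],$$
where $a_0$ is the common contribution of the clock. The function $(\sqrt u-\sqrt v)^2$ is jointly convex and homogeneous of degree one. Jensen's inequality and the substitution $x=H(t)$ give
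$$\int_0^T(\sqrt{a_+}-\sqrt{a_-})^2\,dt\le\mathbb E\int_0^{H(T)}\big(\sqrt{\psi_+}-\sqrt{\psi_-}\big)^2\,dx .$$

On $[0,h]$ we have $|\psi_+-\psi_-|=qb|\Delta'|\le n\delta$, and the background gives $\psi_\pm\ge ne^{-2}/4$. The event $H(T)>h$ has probability at most $e^{-k^2}$, and the inner integral never exceeds $2n$. So the right side is at most
$$15n\delta^2+2ne^{-k^2}\le17n\delta^2.$$
For large $C_1$,
$$M\delta^2=k^{38}(e^R\log M)^{-\pi C_1}\le(3C_1)^{38}(e^R\log M)^{38-\pi C_1}\le\tfrac1{17}.$$

The Hellinger affinity between the two laws of the $m$ Poisson processes is
$$\exp\Big(-\frac m2\int_0^T(\sqrt{a_+}-\sqrt{a_-})^2dt\Big)\ge e^{-1/2}.$$
Le Cam's inequality states that $1-\mathrm{TV}$ is at least half the squared affinity [11, Section 2.4]. Hence $1-\mathrm{TV}\ge1/(2e)$.

By Lemma 9(ii), we may take $\Gamma=10^{-4}(R/k)^2e^{-\pi k\theta/2}$. Then
$$\Gamma^2=10^{-8}(R/k)^4\,M^{-\theta}\,(e^R\log M)^{-\pi C_1\theta}.$$
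Put $L=1+\theta\log M$. By (2), $\theta R\le1$ and $k/R\le\pi C_1L$. By Bernoulli's inequality, $(\log M)^\theta\le L$. So $\Gamma^2\ge cM^{-\theta}L^{-C}$, and Lemma 11 completes the proof. $\square$

## B.2 Anonymous Cascades: Proof of Theorem 6

**Removing the clock.** Give a sink with parameter $\lambda$ an independent exponential variable $U$ of rate $\lambda$, and infect it when $H$ reaches $U$. By Lemma 10(i), this produces the correct law. Let $\mathbb L_\pm$ be the law of the multiset of values $\min(U,h)$ over the sinks of $\mathcal G_\pm$.

When $H(T)\le h$, the anonymous cascade is a function of the clock and this multiset. The clock is independent of the multiset and has the same law in both networks. Hence, for $m$ cascades,
$$\mathrm{TV}\le m\big(\mathrm{TV}(\mathbb L_+,\mathbb L_-)+e^{-k^2}\big). \tag{9}$$

**Parameters.** Let $n=\lceil(Rm)^{C_2}\rceil$ and $k=R+\log n$, where $C_2$ is a large absolute constant. Take the lists of Lemma 9 and halve every entry. Since $2^d\le R$, condition (8) holds. For the halved lists,
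$$|\Delta|,\ |\Delta'|,\ |\Delta''|\le\delta\quad\text{on }[0,2h]. \tag{10}$$
Lemma 9(ii) with $\rho=R/2\ge1$ allows $\Gamma=10^{-5}(R/k)^2e^{-\pi k/R}$ in Lemma 11.

**Replacing one list.** We pass from $\mathbb L_+$ to $\mathbb L_-$ by $q$ replacements of a copy of $\Lambda_+$ with a copy of $\Lambda_-$. Adding common independent points cannot increase total variation distance. So for one replacement it suffices to consider that copy together with $n_1=\lceil n/4\rceil$ background sinks. We use a Hoeffding decomposition; see [12] for related expansions of shuffled samples.

Let $\mu_1$ be the law of $\min(U,h)$ for a background sink. For parameter $\lambda$, the density with respect to $\mu_1$ is
$$\phi_\lambda(y)=\lambda e^{(1-\lambda)y}\quad(y<h),\qquad \phi_\lambda(h)=e^{(1-\lambda)h}.$$
The function $g_\lambda=\phi_\lambda-1$ has mean zero under $\mu_1$, and $|g_\lambda|\le8k^5$. Put $W=8k^5b\le8k^{27}$.

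Let the list be $\lambda_1,\dots,\lambda_b$, and arrange the $n_2=n_1+b$ values in uniformly random order. Their density with respect to $\mu_1^{\otimes n_2}$ is
$$\sum_{j=0}^b\binom{n_2}{j}^{-1}\sum_{|I|=j}u_j(y_I),\qquad u_j(y_1,\dots,y_j)=\frac1{j!}\sum_{i_1,\dots,i_j\text{ distinct}}\ \prod_{l=1}^jg_{\lambda_{i_l}}(y_l),$$
where $u_0=1$. The functions $u_j(y_I)$ for different $I$ are orthogonal, because $u_j$ has mean zero in each argument. The $j$-th term therefore has $L^2$ norm at most
$$\binom{n_2}{j}^{-1/2}\frac{W^j}{j!}\le\Big(\frac W{\sqrt{n_1}}\Big)^j.$$
For large $C_2$ we have $W\le\sqrt{n_1}/2$, so the terms with $j\ge3$ contribute $O(W^3n^{-3/2})$ in total.

For the remaining terms, observe that $u_1=\sum_i\phi_{\lambda_i}-b$ and
$$2u_2(y,y')=u_1(y)u_1(y')+u_1(y)+u_1(y')+b-\sum_i\phi_{\lambda_i}(y)\phi_{\lambda_i}(y').$$
Replacing the list changes $u_1(y)$ by $\pm be^y\Delta^{(l)}(y)$ for some $l\le1$. It changes the last sum by $\pm be^{y+y'}\Delta^{(l)}(y+y')$ for some $l\le2$. By (10), both $u_1$ and $u_2$ change uniformly by $O(W^2\delta)$.

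**Conclusion.** Since $e^{-\pi k/2}\le n^{-3/2}$, one replacement costs $O(k^{81}n^{-3/2})$ in total variation. There are at most $n$ replacements. So (9) gives $\mathrm{TV}=O(mk^{81}n^{-1/2})$, which is at most $1/2$ for large $C_2$. Finally, $k/R\le C+C_2(\log m)/R$, and hence
$$\Gamma^2\ge10^{-10}e^{-(2\pi+4)k/R}\ge c\,m^{-C/R}.$$
Lemma 11 proves the lower bound. The statement on sample size follows from the two bounds and (2). $\square$

## B.3 Small Networks: Proof of Theorem 7(i)

Here we match moments exactly, using the duality with polynomial approximation as in [13]. Put
$$k=R,\qquad \ell=\big\lfloor\sqrt{R/480}\big\rfloor,\qquad B=24\ell^2/R\le1/20 .$$

**The lists.** No polynomial $Q$ of degree at most $\ell$ is within $1/4$ of $e^{-\lambda R}$ on $[0,B]$. Indeed, Markov's inequality for polynomials would give $|Q'|\le(2\ell^2/B)\cdot\frac54=5R/48$. But $Q(0)-Q(3/R)\ge0.45$ forces a slope of magnitude at least $0.15R$.

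By the Hahn–Banach theorem, some signed measure $\nu$ on $[0,B]$ with $\|\nu\|=1$ annihilates these polynomials and satisfies $\int e^{-\lambda R}d\nu\ge1/4$. Apply Lemma 8 with $K=\lceil R\rceil$. By (3), the two lists have equal power sums up to degree $\ell$. By (4), for $|x-R|\le\eta$ and large $R$,
$$\Delta(x)\ge\tfrac1{10}\big(\tfrac14-\eta B\big)-4\cdot2^{-K}\ge\tfrac1{50}.$$
Take $n=\lceil10R^{40}\rceil$, which satisfies (8) because $2^d\le R$.

**Indistinguishability.** Discard the values equal to $h$ from the multiset in Section B.2, since their number is determined by the rest. The finite complex measures on finite multisets of $[0,h)$ form a commutative Banach algebra under the convolution induced by union. Its unit $\mathbf 1$ is the point mass at the empty multiset.

The law $\mathbb K_\lambda$ of one sink has mass $e^{-\lambda h}$ at the empty multiset and density $\lambda e^{-\lambda y}$ on singletons. It is analytic in $\lambda$, and for complex $|\lambda|\le1/10$,
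$$\|\mathbb K_\lambda-\mathbf 1\|\le2(e^{2|\lambda|}-1)\le\tfrac12 .$$
So $\Psi(\lambda)=\log\mathbb K_\lambda$ is analytic on this disc, with norm at most $1$. By Cauchy's estimate, its degree-$\ell$ Taylor polynomial has error at most $2^{-\ell}$ on $[0,1/20]$.

We have $\mathbb L_+=\mathbb L_-*\exp(\Xi)$, where $\Xi=q\big(\sum_{\Lambda_+}\Psi-\sum_{\Lambda_-}\Psi\big)$. The Taylor polynomials cancel, so $\|\Xi\|\le n2^{-\ell}$. Therefore
$$\mathrm{TV}(\mathbb L_+,\mathbb L_-)\le e^{\|\Xi\|}-1=O(n2^{-\ell}).$$
By (9), $\mathrm{TV}\le1/2$ whenever $R\ge C$ and $m\le e^{c\sqrt R}$. Lemma 11 with $\Gamma=1/50$ completes the proof. $\square$

## B.4 Attributed Cascades: Proof of Theorem 7(ii)

Call an edge $e=(v,u)$ *exposed* at time $t$ if $X_v\le t<X_u$. Let $w_e(t)$ be its expected exposure time during $[0,t]$, averaged also over the source set.

**Lemma 12.** *In a plain network, $w_e(rT)\le R\,w_e(T)$ for every edge $e$.*

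*Proof.* Fix the source set. Consider the event that $X_v\le rt<X_u$ and that $A$ is the unique shortest path to $v$. The path avoids $u$, so appending $e$ gives a simple path, and $|A|\le d-1$.

Divide the delays on $A$ by $r$. No other path loses more length than $A$, so $A$ remains the unique shortest path to $v$. No path shrinks by a factor of more than $r$, so now $X_v\le t<X_u$.

This map has Jacobian $r^{-|A|}$ and does not decrease the joint density of the delays. Its images for different $A$ are disjoint. Hence
$$\Pr[X_v\le rt<X_u]\le r^{d-1}\Pr[X_v\le t<X_u].$$
Integrate over $t\in[0,T]$. $\square$

**Estimating the rates.** For each ordered pair $e$ of nodes, let $\hat p_e$ be the fraction of observed cascades in which $e$ transmitted an infection, and let $\hat w_e$ be its average observed exposure time. Put $\gamma=\epsilon/(8n^2R)$. Set $\hat\lambda_e=\hat p_e/\hat w_e$ if $\hat p_e\ge\gamma$, and $\hat\lambda_e=0$ otherwise. Non-edges receive rate zero. The forecast is the influence of the fitted network.

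An edge transmits at rate $\lambda_e$ while it is exposed, so $p_e:=\mathbb E\hat p_e=\lambda_ew_e(T)$. Its exposure time is at most $\xi_e$, and $\mathbb E(\lambda_e\xi_e)^2=2$. If $m\ge6n^2/(\epsilon\gamma^4)$, Chebyshev's inequality shows that with probability at least $1-\epsilon/2$, every edge satisfies
$$|\hat p_e-p_e|\le\gamma^2,\qquad|\lambda_e\hat w_e-p_e|\le\gamma^2 .$$
Assume this event. If $\hat p_e<\gamma$, then $w_e(T)|\hat\lambda_e-\lambda_e|=p_e\le2\gamma$. Otherwise,
$$w_e(T)|\hat\lambda_e-\lambda_e|=p_e\Big|\frac{\hat p_e}{\lambda_e\hat w_e}-1\Big|\le\frac{2\gamma^2}{\gamma-2\gamma^2}\le4\gamma .$$

**Bounding the forecast error.** The true and fitted infected sets are Markov chains. Start them from the same random source set, and couple them so that, while they agree, they separate at rate at most $\sum_{e\text{ exposed}}|\hat\lambda_e-\lambda_e|$. By Lemma 12, the probability that they separate by time $rT$ is at most
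$$\sum_ew_e(rT)\,|\hat\lambda_e-\lambda_e|\le4n^2R\gamma=\epsilon/2 .$$
This bounds the mean normalized absolute error. That error is at most one, so its mean square obeys the same bound. Adding the failure probability gives risk at most $\epsilon$, with $m=O(n^{10}R^4/\epsilon^5)$. $\square$
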